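# How deep must KONG look? Separation depth for ordered-neighborhood graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The KONG kernels of Draief, Kutzkov, Scaman and Vojnovic compare graphs with ordered neighborhoods through the $k$-grams of strings collected by a traversal of depth $h$. We ask how large $h$ must be before the kernel separates every pair of $n$-node graphs that it can separate at all. For breadth-first traversal and the spectrum kernel with $2\le k\le n/4$, the answer depends on the minimum out-degree. In general it is $(\Theta(n/k))^k$, until it saturates at $2^{\Theta(\sqrt{n\log n})}$. Without sinks it is $n^{\Theta(\min\{k,\log n\})}$. For minimum out-degree two, and for undirected graphs, it is $\Theta(n^2)$. We also obtain tight bounds for polynomial kernels when $k$ and the degree are fixed, and show that cosine normalization raises the depth on undirected graphs from quadratic to $2^{\Omega(n^{1/3})}$.

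## 1 Introduction

Many graph kernels gather information around each node for a prescribed number of iterations. A basic property of such a kernel is the point after which more iterations cannot help. The Weisfeiler–Lehman kernel [13] refines a partition of the nodes, so on a pair of $n$-node graphs this point is reached within $2n$ iterations.

Draief et al. [4] introduced KONG for graphs in which every node orders its neighbors. A traversal of depth $h$ produces a string at each node, and the strings are compared by their $k$-gram counts. Their analysis treats $h$ as given, and their experiments use $h\le2$. Since no partition is being refined, there is no evident stopping rule. If two graphs have had the same features at all depths so far, when can we conclude that they always will?

The order makes this question nontrivial. Take two directed cycles of lengths $q$ and $q+1$, each with a single node labeled 1, and a root that lists one node from each. The bigram 11 occurs within a level of the root's traversal only when both marks come round together. This can take about $q^2$ levels. The problem is to determine how many such cycles a graph can combine while every earlier difference cancels.

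**Related work.** For $k=1$ the features count walks. Fuhlbrück, Köbler, Verbitsky and Zhukovskii [5] show that the walk counts from nodes of two connected $n$-node graphs agree forever if they agree at lengths below $2n$, and that this is asymptotically tight. Kiefer and McKay [9] determine the iteration number of color refinement, which is also linear.

An ordered graph is a morphism that sends each node to its neighbor list. The closest earlier work is therefore Karhumäki's study of $k$-gram counts under non-erasing morphisms [8], along with the related $k$-block substitution [12]. These give linear recurrences of order $O(n)^k$, so an upper bound of that form for graphs without sinks is essentially classical. We show that it is tight for fixed $k$ but far from tight for large $k$. Literal equality of iterated morphisms, as in [6], is a different question and is not treated here.

Several of our tools are borrowed. Computing $k$-gram counts from short prefixes and suffixes is the method of [4]. Cycles of prime length are standard in the theory of unary automata [3, 14]. The quasi-polynomial bound uses the halving argument for witness sets [10], in a way suggested by the low-support rank concentration of Agrawal, Saha and Saxena [1]. The cosine bound uses a pigeonhole construction of point sets with equal projections, as in [2].

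**Contributions.**

- We determine the worst-case depth of the spectrum kernel under breadth-first traversal, uniformly for $2\le k\le n/4$. The upper bounds allow any labels and the lower bounds use two. Below, $r_0=\lfloor\frac14\sqrt{n/\log n}\rfloor$.

| Graphs | Worst-case depth | Deciding whether some depth separates |
|---|---|---|
| arbitrary | $(\Theta(n/k))^k$ for $k\le r_0$, then $2^{\Theta(\sqrt{n\log n})}$ | NP-complete |
| no sinks | $n^{\Theta(\min\{k,\log n\})}$ | quasi-polynomial, and not polynomial under the exponential time hypothesis |
| out-degree $\ge2$, or undirected | $\Theta(n^2)$ | polynomial |

- For fixed $k\ge2$ and a polynomial kernel of fixed degree $p$, the depth is $\Theta(n^{kp})$ in the first two rows and $\Theta(n^{2p})$ in the third.
- For the cosine kernel on bigrams, which [4] uses on its ordered datasets, two orderings of one undirected graph can require depth $2^{\Omega(n^{1/3})}$.

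**Paper outline.** Section 2 fixes notation. Section 3 proves the upper bounds. Section 4 constructs matching graphs and treats the cosine kernel and the decision problem. Section 5 lists open questions.

## 2 Preliminaries

**Notation and problem formulation.** A graph $G=(V,E,\ell,\tau)$ is directed, may have loops, and has no parallel edges. It is undirected if $E$ is symmetric. Node $v$ has a label $\ell(v)$ and a *list* $u_1,\dots,u_d$ of its out-neighbors in the order $\tau_v$. A *sink* has an empty list. The breadth-first traversal of [4] produces
$$s_v^0=\ell(v),\qquad s_v^{i+1}=s_{u_1}^i\cdots s_{u_d}^i,\qquad S_v^h=s_v^0s_v^1\cdots s_v^h .$$
We say that $v$ *spells* $s_v^i$ at level $i$. Throughout, $n,k\ge2$ and logarithms are binary.

Let $\phi(w)$ be the vector of $k$-gram counts of a string $w$, and let $e_w$ be the unit vector of a $k$-gram $w$. Put $x_v(i)=\phi(s_v^i)$ and $y_v(i)=\phi(S_v^i)$. The polynomial kernel of degree $p$ has feature map
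$$\Phi^h(G)=\sum_{v\in V}y_v(h)^{\otimes p}.$$
The spectrum kernel is the case $p=1$. The cosine kernel first normalizes each nonzero $y_v(h)$ to unit length.

**Definition 1.** Let $\Delta(h)=\Phi^h(G)-\Phi^h(H)$. The *separation depth* of $G$ and $H$ is the least $h$ with $\Delta(h)\neq0$. For the polynomial kernel, $D_\delta(n,k,p)$ is the largest finite separation depth of two graphs with at most $n$ nodes each and minimum out-degree at least $\delta$. We define $D_{\rm u}(n,k,p)$ likewise for undirected graphs.

**Seams.** Write $\mathrm{pre}_j(w)$ and $\mathrm{suf}_j(w)$ for the prefix and suffix of length $j$, or for $w$ itself if it is shorter. Classifying $k$-grams by where they end gives
$$\phi(w_1\cdots w_d)=\sum_{a=1}^d\phi(w_a)+\sum_{a=2}^d\sum_{j=1}^{k-1}\phi\big(\mathrm{suf}_{k-j}(w_1\cdots w_{a-1})\,\mathrm{pre}_j(w_a)\big).\tag{1}$$
We call the summands of the double sum *seam terms*. Each is zero or a unit vector.

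**Recurrences.** Let $Z$ be the shift $(Zu)(h)=u(h+1)$. A monic polynomial $B$ *annihilates $u$ from $T$ on* if $B(Z)u(h)=0$ for all $h\ge T$. If in addition $u(h)=0$ for $h<T+\deg B$, then $u=0$. Periods need not be minimal.

**Primes.** By Landau's theorem [11], positive integers with sum $O(n)$ have least common multiple $2^{O(\sqrt{n\log n})}$. By the prime number theorem, for large $n$ and $1\le r\le r_0$ the interval $[n/(8r),n/(4r)]$ contains $r$ distinct primes. These satisfy
$$\sum_j q_j\le n/4,\qquad\prod_jq_j\ge\big(n/(8r)\big)^r.\tag{2}$$

## 3 Main results

We first show that every seam term is eventually periodic and depends on few cycles of the graph. We then express the features through the seam terms and deduce the upper bounds. Fix $G$ and $H$ with at most $n$ nodes each, and put $T=2kn$.

**Prefixes and suffixes.** A node is *live* if it can reach a directed cycle. Live nodes never spell the empty string, and all other nodes spell it from level $n$ on. The first live neighbor and the last live neighbor define two maps on the live nodes. Let $Q$ be the set of lengths of the cycles of these maps in $G$ and $H$. Each member of $Q$ is at most $n$, and their sum is at most $4n$.

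**Lemma 1.** *Let $w(i)=s_{v_1}^{i-t_1}\cdots s_{v_d}^{i-t_d}$, with fixed nodes $v_a$ and delays $0\le t_a\le k$. Let $1\le j\le k$. For $i\ge T$, the sequence $\mathrm{pre}_j(w(i))$ has the following properties, and so does $\mathrm{suf}_j(w(i))$.*

*(a) It has a period that is the least common multiple of at most $j$ members of $Q$.*

*(b) If there are no sinks, its length is constant and each of its letters has a period in $Q$.*

*(c) If all out-degrees are at least 2, or if the graphs are undirected and the $v_a$ lie in one component, it has a period in $Q\cup\{1\}$.*

**Proof.** By symmetry we treat prefixes. Let $f$ map a live node to its first live neighbor. Call a cycle of $f$ *thin* if each of its nodes has exactly one live neighbor.

Let $u$ lie on a cycle of $f$ of length $q$. For $i\ge n$, the string $s_u^i$ is a prefix of $s_u^{i+q}$. If the cycle is thin, the two are equal. Otherwise the prefix is proper, so $|s_u^i|\ge k$ for $i\ge kn$. In both cases $\mathrm{pre}_k(s_u^i)$ has period $q$ for $i\ge kn$.

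Now rewrite $w(i)$. Delete the factors whose node is not live. While one of the first $k$ factors has its node off the cycles of $f$, take the first such factor $s_u^{i-t}$ and replace it by the product of the $s_{u'}^{i-t-1}$ over the live neighbors $u'$ of $u$, in order. At that position $u$ becomes $f(u)$, so each position is rewritten at most $n-1$ times. All delays thus stay at most $k+k(n-1)=kn$. For $i\ge T$ every level involved is at least $kn$, which justifies the deletions.

The resulting factors are nonempty. Hence $\mathrm{pre}_j(w(i))$ is determined by the $k$-prefixes of the first $j$ factors, or of all factors if there are fewer. This proves (a).

Without sinks, a factor on a thin cycle is one letter, and a factor on any other cycle has length at least $k$. Each letter of the prefix therefore comes from a fixed position of a fixed factor. This proves (b).

If no cycle is thin, the first factor alone determines the prefix. This covers minimum out-degree 2. An undirected component with a thin cycle is a single loop or a single edge, and all its strings have the period of that cycle. An isolated node spells the empty string. This proves (c). ∎

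**From seams to features.** Apply (1) to $s_v^i=s_{u_1}^{i-1}\cdots s_{u_d}^{i-1}$ and to $S_v^i=S_v^{i-1}s_v^i$, for all nodes of both graphs. This gives at most $2kn^2$ seam terms $W(i)$, each viewed as a sequence in $i\ge1$.

Lemma 1 applies to both halves of every seam term. Indeed, if $v$ is live, a suffix of $S_v^{i-1}$ of length less than $k$ is a suffix of $s_v^{i-k}\cdots s_v^{i-1}$. If $v$ is not live, its seam terms vanish for $i\ge n$. From $T$ on, each $W$ therefore has a period that is the least common multiple of at most $k$ members of $Q$. In case (c), two members suffice.

The next lemma removes the non-periodic part of the features.

**Lemma 2.** *Let $A$ be the adjacency matrix of the disjoint union of $G$ and $H$. Put $\chi(z)=\det(zI-A)$ and $P(z)=(z-1)\chi(z)$. Then $P(Z)y_v(h)$ is a fixed integer combination of the vectors $W(h+j)$, where $W$ is a seam term and $1\le j\le2n+1$.*

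**Proof.** Let $\sigma_v$ and $\sigma'_v$ be the sums of the seam terms of $s_v^i$ and of $S_v^i$. By (1), $(ZI-A)x=Z\sigma$ and $(Z-1)y=Z(x+\sigma')$. Multiplying the first identity by the adjugate gives $\chi(Z)x=\mathrm{adj}(ZI-A)Z\sigma$. Hence
$$P(Z)y=Z^2\,\mathrm{adj}(ZI-A)\,\sigma+Z\chi(Z)\sigma'.\qquad∎$$

We can now bound the depth in all three classes.

**Theorem 1.**

*(i) $D_0(n,k,p)\le 2kn+\left(2n+1+\min\left\{\binom{4n+k-1}{k},\,2^{O(\sqrt{n\log n})}\right\}\right)^p$.*

*(ii) $D_1(n,k,1)\le n^{O(\log(kn))}$.*

*(iii) $D_2(n,k,p)$ and $D_{\rm u}(n,k,p)$ are at most $2kn+(11n^2)^p$.*

**Proof.** We begin with (i) and (iii). Let $\Lambda$ be the union of the groups of $L$-th roots of unity, where $L$ runs over the periods of the seam terms found above. Then $\prod_{\omega\in\Lambda}(z-\omega)$ annihilates every seam term from $T$ on. By Lemma 2, its product with $P$ annihilates every $y_v$ from $T$ on.

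All coordinates of all $y_v$, restricted to $h\ge T$, thus lie in one shift-invariant space of dimension $d\le2n+1+|\Lambda|$. Products of $p$ members of this space span a shift-invariant space of dimension at most $d^p$, which contains the coordinates of $\Delta$. By the Cayley–Hamilton theorem, a monic polynomial of degree at most $d^p$ annihilates $\Delta$ from $T$ on. A finite separation depth is therefore less than $T+d^p$.

Let $U$ consist of 1 and the $q$-th roots of unity for $q\in Q$, so $|U|\le4n$. Each element of $\Lambda$ is a product of $k$ elements of $U$, which gives $|\Lambda|\le\binom{4n+k-1}{k}$. Also $|\Lambda|\le\mathrm{lcm}(Q)$, and Landau's theorem completes (i). In (iii) two factors suffice, so $d\le2n+1+\binom{4n+1}2\le11n^2$.

For (ii), put $R=P(Z)\Delta$, $N=6kn^3$ and $L=\lfloor\log N\rfloor$. By Lemmas 1(b) and 2, for $h\ge T$ we have
$$R(h)=\sum_{a}c_a\,e_{w_a(h)}$$
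with at most $N$ summands, where each letter of each $k$-gram $w_a(h)$ has period at most $n$. Suppose that $\Delta(h)=0$ for $h<T+2n+1+Nn^L$. Then $R(h)=0$ for $h<T+Nn^L$.

For a set $J$ of at most $L$ positions, let $\pi_J$ be the linear map that sends $e_w$ to the unit vector of the restriction of $w$ to $J$. Each $\pi_Je_{w_a(h)}$ has a period $L_a\le n^L$. So $\prod_a(z^{L_a}-1)$, of degree at most $Nn^L$, annihilates $\pi_JR$ from $T$ on. It follows that $\pi_JR=0$ for every such $J$.

Assume that $R(h)\ne0$ for some $h\ge T$. Its support consists of at most $N$ words. While more than one word remains, choose a position where they do not all agree, and keep those carrying the rarest letter that occurs there. Each step at least halves their number. After at most $L$ steps one word remains, and no other word of the support agrees with it on the set $J$ of chosen positions. Then $\pi_JR(h)\ne0$, a contradiction.

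So $P$ annihilates $\Delta$ from $T$ on, and $\Delta=0$. ∎

For $k\le n$ we have $\binom{4n+k-1}{k}\le(5en/k)^k$, so (i) gives $D_0(n,k,1)\le(O(n/k))^k$. Since $D_1\le D_0$, all the upper bounds on depth stated in the introduction follow.

**The Weisfeiler–Lehman traversal.** The second traversal of [4] uses $s_v^{i+1}=\ell(v)s_{u_1}^i\cdots s_{u_d}^i$ and keeps only the last level. These are the breadth-first level strings of a larger graph, in which each $v$ receives a new first neighbor that has label $\ell(v)$ and lists only itself. There every cycle of the first-neighbor map is a loop, and so is every thin cycle of the last-neighbor map. By the proof of Lemma 1, each seam term has a period in $Q$. Thus $|\Lambda|=O(n)$, and the depth is at most $O(kn)+O(n)^p$.

## 4 Worst-case graphs

In this section labels are 0 and 1, and $t=\lceil\log k\rceil$. A *signal* is a periodic sequence $\xi:\mathbb Z\to\{0,1\}$ with a given period $q\ge2$. A family of signals *fires* at $i$ if all its members equal 1 there. In each construction, $G$ and $H$ differ only in the lists of certain nodes labeled 0, called *roots*.

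We use the polarization identity
$$\sum_{K\subseteq[p]}(-1)^{p-|K|}\Big(c+\sum_{g\in K}d_g\Big)^{\otimes p}=\sum_{\pi\in S_p}d_{\pi(1)}\otimes\cdots\otimes d_{\pi(p)}.\tag{3}$$
The right side is nonzero exactly when all $d_g$ are nonzero, since its inner product with $u^{\otimes p}$ is $p!\prod_g\langle d_g,u\rangle$.

**Directed graphs.** Here roots have no incoming edges, so all other nodes cancel in $\Delta$. A repeated entry in a list stands for a new node with the same label and list, added to both graphs. To *delay* a node by $j$ means to put in front of it a path of $j$ nodes labeled 0. The first node of the path spells 0 for $j$ levels and then the strings of the original node. Let $z$ be a node of an undirected triangle labeled 0. From level $t$ on it spells at least $k$ zeros.

Put $\psi(w)=\phi(0^kw0^k)$. Consider two strings of equal length, made of designated words and separating zeros. Suppose they have the same number and total length of designated words, and that each such word containing a 1 has at least $k$ separating zeros on both sides. Then their vectors $\phi$ differ by $\sum\psi(w)-\sum\psi(w')$, where $w$ and $w'$ run over the designated words of the two strings. This is immediate for $k$-grams containing a 1. It follows for $0^k$ because both differences have coordinate sum zero. We call this the *padding rule*.

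The first construction cancels unwanted $k$-grams by inclusion and exclusion.

**Lemma 3.** *Let $1\le r\le k$, and take $rp$ signals with periods $q_j$. There are graphs without sinks, on $\sum q_j+O(rp(t+2^{r+p}))$ nodes, such that $\Delta(h)\ne0$ exactly when $h>t$ and the signals fire at $h-t-1$.*

**Proof.** Write each signal on a directed cycle and delay its initial node by $t$. Call the result a signal node. Split the signals into $p$ groups of $r$.

For a group $g$ and $I\subseteq[r]$, let $w_{g,I}$ be a list of $r$ entries. Its $j$-th entry is the $j$-th signal node of the group if $j\in I$, and otherwise a node of a 2-cycle labeled 0. Define $w'_{g,I}$ in the same way, with the signal nodes delayed by one more level.

For each $K\subseteq[p]$ form a root $\rho_K$. For every pair $(g,I)$ it lists one of $w_{g,I}$ and $w'_{g,I}$, with $z$ before, between and after these sublists. If $g\in K$, it takes $w_{g,I}$ when $r-|I|$ is even and $w'_{g,I}$ otherwise. If $g\notin K$, it makes the opposite choice. Put $\rho_K$ in $G$ if $p-|K|$ is even, and in $H$ otherwise.

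Let $w_{g,I}(i)$ be the word spelled at level $i$. Let $\beta_g(i)$ be 1 if $i\ge t$ and group $g$ fires at $i-t$, and 0 otherwise. Then
$$\sum_{I}(-1)^{r-|I|}\psi(w_{g,I}(i))=\beta_g(i)\,d$$
for a fixed vector $d\ne0$. Indeed, if the $j$-th signal node spells 0, toggling $j$ in $I$ cancels the terms in pairs. Otherwise the words are the indicator words of the sets $I$, and only $I=[r]$ contributes to the coordinate $1^r0^{k-r}$.

By the padding rule,
$$y_{\rho_K}(h)-y_{\rho_\emptyset}(h)=\sum_{g\in K}\sum_{i=0}^{h-1}\big(\beta_g(i)-\beta_g(i-1)\big)d=\sum_{g\in K}\beta_g(h-1)\,d .$$
Now apply (3). ∎

The factor $2^r$ limits this construction to $O(\log n)$ signals per group. With sinks, a signal can instead be stored in the length of a string.

**Lemma 4.** *Let $p=1$ and $1\le r\le k-2$, and take $r$ signals with periods $q_j$. There are graphs on $\sum q_j+2k+O(rt)$ nodes such that $\Delta(h)\ne0$ exactly when the signals fire at some $i$ with $0\le i\le h-t-1$.*

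**Proof.** For a signal $\xi$, take a directed cycle on $\mathbb Z_q$ labeled 1. Add an edge from node $a$ to a sink labeled 1 whenever $\xi(a)=0$. Take a new node labeled 0 with the list of node 0, and delay it by $t-1$. The result spells 0 below level $t$, and $1^{2-\xi(i)}$ at level $t+i$.

Let $c_1,\dots,c_r$ be these nodes for the given signals, and let $c$ be the one for the constant signal 1. Let $X$ be the list $c_1,\dots,c_r$ followed by $k-2-r$ entries $c$. Let $Y$ consist of $k-1$ entries $c$. The root of $G$ lists $z\,X\,z\,Y\,c\,z$, and the root of $H$ lists $z\,X\,c\,z\,Y\,z$.

At level $t+i$ the list $X$ spells $1^L$, where $L=k-2$ if the signals fire at $i$, and $L\ge k-1$ otherwise. By the padding rule, this level contributes
$$\psi(1^L)-\psi(1^{L+1})+\psi(1^k)-\psi(1^{k-1})$$
to $\Delta(h)$ for every $h>t+i$. For $L\ge k-1$ we have $\psi(1^{L+1})-\psi(1^L)=e_{1^k}$, so the contribution vanishes. For $L=k-2$ it is a fixed vector with entry 1 at $01^{k-2}0$. ∎

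**Undirected graphs.** Cycles of the first-neighbor and last-neighbor maps now replace directed cycles. A *dial* $(q,\mu)$ is an undirected cycle on $\mathbb Z_q$ in which only node $\mu$ has label 1, where $t+1\le\mu\le q-t-2$. In a *left* dial, the list of node $j$ begins with $j-1$ and ends with $j+1$. In a *right* dial it is the other way round.

A *switch* consists of a left dial, a right dial, and a cycle $z_1z_2z_3z_4$ labeled 0 and ordered like a dial. Let $a,a'$ be the nodes $0,-1$ of the left dial, and $b,b'$ those of the right dial.

The graphs $G$ and $H$ have the same switches and the same roots. Each root is adjacent to the eight named nodes of every switch. These nodes list the roots in a fixed order between their two cycle neighbors. In each graph a root has a *type* $K$, which is a set of switches. It lists the switches one after another, writing for switch $g$
$$z_1\,a\,b\,z_2\,a'\,z_3\,b'\,z_4\quad\text{if }g\in K,\qquad\quad z_1\,a\,z_2\,b\,z_3\,a'\,b'\,z_4\quad\text{if }g\notin K.$$
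Thus $G$ and $H$ are two orderings of one connected graph of minimum degree 2.

Every root is at distance at least $t+2$ from every label 1, so up to level $t+1$ all roots spell the same string of zeros. Hence up to that level all strings agree in $G$ and $H$. From level $t$ on all strings have length at least $k$, so $k$-prefixes and $k$-suffixes are inherited from first and last neighbors. They therefore agree at all levels, both between the two graphs and between any two roots. For the nodes $z_j$ they consist of zeros.

For a switch $g$ and $i\ge t$, let $\alpha=\mathrm{suf}_{k-1}(s_a^i)$, $\beta=\mathrm{pre}_{k-1}(s_b^i)$ and $o=0^{k-1}$. Define
$$\eta_g(i)=\phi(\alpha\beta)-\phi(\alpha o)-\phi(o\beta)+\phi(oo),$$
and set $\eta_g(i)=0$ for $i<t$. Note that $\eta_g(t)=0$ as well.

**Lemma 5.**

*(a) If $\eta_g(i)\ne0$, then $(i-\mu)\bmod q\in\{0,\dots,2t\}$ for both dials of $g$. If $i\ge0$ and $i\equiv\mu\pmod q$ for both dials, then $\eta_g(i)\neq0$.*

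*(b) Suppose that every switch lies in the types of equally many roots in $G$ and $H$, or that $\eta_g(i)=0$ for all $g$ and all $i<h-1$. Then each non-root has the same $y_v(h)$ in both graphs. A root of type $K$ has the vector $c(h)+\sum_{g\in K}\eta_g(h-1)$, where $c(h)$ depends on neither the root nor the graph.*

**Proof.** (a) The word $\alpha$ is a suffix of the level-$t$ string of node $i-t$ of the left dial. It contains a 1 only if a walk of length $t$ leads from that node to a label 1. Such a walk cannot visit a root, so $i-t$ is within distance $t$ of $\mu$ on the dial. The same holds for $\beta$. If $\alpha=o$ or $\beta=o$, then $\eta_g(i)=0$.

If both congruences hold, $\alpha$ ends with 1 and $\beta$ begins with 1. Apply the linear functional that counts occurrences of 11 in a $k$-gram. Occurrences inside $\alpha$ or $\beta$ cancel, and the middle one contributes $k-1\neq0$.

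(b) Seam terms depend only on $k$-prefixes and $k$-suffixes. Hence the seam terms of non-roots, and those between consecutive levels of any node, do not depend on the types.

For $i>t$, the nodes $a'$ and $b'$ have at level $i$ the suffix and prefix that $a$ and $b$ had at level $i-1$. Comparing adjacent pairs in the two sublists shows that placing $g$ in $K$ adds $\eta_g(i)-\eta_g(i-1)$ to the seam terms of $s_\rho^{i+1}$. So if the non-roots have the same vectors $x_v(i)$ in both graphs, then
$$x_\rho(i+1)=c'(i+1)+\sum_{g\in K}\big(\eta_g(i)-\eta_g(i-1)\big),\tag{4}$$
with $c'$ independent of the root and the graph. For $i\le t$, (4) holds trivially.

A non-root is adjacent to all roots or to none. Under either hypothesis, (4) makes the sum of the root vectors agree in $G$ and $H$ at levels below $h$. By induction on the level, the non-roots agree up to level $h$. Summing (4) over $i<h$ finishes the proof. ∎

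The three constructions together match Theorem 1.

**Theorem 2.** *Let $n$ be large and $2\le k\le n/4$.*

*(i) $D_0(n,k,1)\ge(n/(128k))^k$ if $k\le r_0$, and $D_0(n,k,1)=2^{\Omega(\sqrt{n\log n})}$ otherwise.*

*(ii) $D_1(n,k,1)\ge(n/(8r))^r$, where $r=\min\{k,\lfloor\frac12\log n\rfloor\}$.*

*(iii) $D_2(n,k,1)$ and $D_{\rm u}(n,k,1)$ are $\Omega(n^2)$.*

*(iv) For fixed $k$ and $p$, $D_1(n,k,p)=\Omega(n^{kp})$, and $D_2(n,k,p)$ and $D_{\rm u}(n,k,p)$ are $\Omega(n^{2p})$.*

**Proof.** For directed graphs take primes as in (2), and let $\xi_j(i)=1$ exactly when $i\equiv-1\pmod{q_j}$. These signals first fire at $\prod q_j-1$. Lemma 3 gives (ii), and with $r=k$ it gives the first part of (iv). In both cases the graphs have at most $n/4+o(n)$ nodes.

For $k\le\frac12\log n$, (i) follows from (ii). Otherwise use Lemma 4 with $r=\min\{k,r_0\}-2$, which needs at most $3n/4+o(n)$ nodes. If $k\le r_0$, the depth is at least $(n/(8k))^{k-2}\ge(n/(128k))^k$, because $n^2<16^k$. If $k>r_0$, it is $n^{\Omega(r_0)}$.

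For (iii), let $q=\lfloor n/3\rfloor$. Use one switch $g$ with dials $(q,\mu_1)$ and $(q+1,\mu_2)$, where $\mu_1=\lfloor2q/3\rfloor$ and $\mu_2=\lfloor q/3\rfloor$. Use one root, of type $\{g\}$ in $G$ and $\emptyset$ in $H$. By Lemma 5 and the Chinese remainder theorem there is a first $i$ with $\eta_g(i)\ne0$, and the separation depth is $i+1$. Moreover
$$i=\mu_1+j_1q+\epsilon_1=\mu_2+j_2(q+1)+\epsilon_2$$
with $j_2\ge0$ and $0\le\epsilon_1,\epsilon_2\le2t$. Modulo $q$ this gives $j_2\equiv\mu_1-\mu_2+\epsilon_1-\epsilon_2=q/3+O(t)$. Hence $j_2\ge q/4$ and $i\ge q^2/4$.

For the rest of (iv), let $p\ge2$. Use $p$ switches whose $2p$ dial lengths are primes as in (2). Give $G$ one root of each type $K$ with $p-|K|$ even, and give $H$ the other types. The first hypothesis of Lemma 5(b) holds. By (3), $\Delta(i+1)\ne0$ exactly when all $\eta_g(i)\ne0$, and by the Chinese remainder theorem this happens for some $i$.

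Choose each $\mu$ independently and uniformly among its at least $q/2$ allowed values. By Lemma 5(a), a given $i$ has $\Delta(i+1)\ne0$ with probability at most $\prod_j(4t+2)/q_j=O(n^{-2p})$. By the union bound, some choice has separation depth $\Omega(n^{2p})$. ∎

**The cosine kernel.** Identity (3) lets a kernel of degree $p$ combine $p$ switches. Normalization is not polynomial, and it can combine many more.

**Theorem 3.** *Let $k=2$. For large $n$ there are two orderings of an undirected graph with at most $n$ nodes whose separation depth, for the cosine kernel of any degree $p\ge1$, is finite and at least $2^{\Omega(n^{1/3})}$.*

**Proof.** Let $r$ be large and $M=\lceil5r\log r\rceil$. On the grid of integer points $0\le a<M$, $0\le b<Mr$, consider the $r+1$ linear forms $a$ and $\lambda a+b$ for $\lambda=1,\dots,r$. Each takes at most $2Mr$ values, each at most $Mr$ times. Since $2^{M^2r}>(Mr+1)^{2Mr(r+1)}$, there are distinct subsets $\Gamma_G,\Gamma_H$ of the grid on which each form takes the same multiset of values. In particular they have equal size.

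The polynomial $\sum_{\Gamma_G}X^aY^b-\sum_{\Gamma_H}X^aY^b$ is nonzero and has degree less than $M$ in $X$. It cannot vanish at all of $X=Y,\dots,Y^M$. So there is a least positive integer $\lambda_0$ for which the multisets of $\lambda_0a+b$ differ, and $r<\lambda_0\le M$.

Let $5=q_0<\dots<q_r$ be consecutive primes. A switch of *kind* $j$ has two dials $(q_j,q_j-3)$. For such a switch $\eta_g(i)=\xi_j(i)\,d$ for $i\ge-1$, where $\xi_j$ indicates $i\equiv-3\pmod{q_j}$ and $d=e_{11}-e_{10}-e_{01}+e_{00}$. Take $M^2$ switches of kind 0 and $M$ of every other kind.

The roots of $G$ and $H$ correspond to the points of $\Gamma_G$ and $\Gamma_H$. The type of $(a,b)$ consists of the first $(\lambda_0-r)a+b$ switches of kind 0 and the first $a$ switches of every other kind. Both of these forms have equal multisets on the two sets, so the first hypothesis of Lemma 5(b) holds. The graph has $O(r^3\log^2r)$ nodes.

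With all signals evaluated at $h-1$, the root $(a,b)$ has the vector $c(h)+md$, where
$$m=\big((\lambda_0-r)\xi_0+\xi_1+\dots+\xi_r\big)a+\xi_0b .$$
The multisets of $m$ in the two graphs agree unless all $r+1$ signals fire. Thus $\Delta(h)=0$ for $h<\prod q_j-2$, and this bound is $2^{\Omega(r\log r)}$. Taking $r$ as large as $n$ allows gives $2^{\Omega(n^{1/3})}$.

It remains to show that the graphs are separated at some depth. Put $F(y)=(y/\|y\|)^{\otimes p}$. Whenever the signals fire at $h-1$,
$$\Delta(h)=\sum_m\nu(m)F(c(h)+md)$$
for a fixed, finitely supported $\nu\ne0$ with sum zero. Let $j\ge1$ be least with $\nu_j=\sum_m\nu(m)m^j\ne0$.

Along a subsequence of these depths, $\|c(h)\|\to\infty$ and $c(h)/\|c(h)\|$ tends to a nonnegative unit vector $u$. Since $d$ has entries of both signs, $u$ and $d$ are linearly independent. By Taylor's theorem, $\|c(h)\|^j\Delta(h)$ tends to $\nu_j$ times the coefficient of $X^j$ in $F(u+Xd)$.

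Write $N(X)=\|u+Xd\|^2$ and $\gamma=N^{-p/2}=\sum_l\gamma_lX^l$. The coefficient in question has component $\gamma_j$ at $u^{\otimes p}$ and component $\gamma_{j-1}$ at $d\otimes u^{\otimes(p-1)}$. The equation $2N\gamma'+pN'\gamma=0$ expresses $\gamma_{l+1}$ as a linear combination of $\gamma_l$ and $\gamma_{l-1}$. If both components vanished, $\gamma$ would be a polynomial, contradicting $\gamma^2N^p=1$. Hence the limit is nonzero, and so is $\Delta(h)$ for some $h$. ∎

**Deciding separability.** Finally, one may hope to decide whether some depth separates two graphs without running the traversal that far. The same constructions limit what can be gained.

**Theorem 4.** *Given $G$, $H$ and $k$ in unary, consider deciding whether the spectrum kernel separates them at some depth.*

*(i) In general the problem is NP-complete.*

*(ii) Without sinks it is solvable in time $n^{O(\log(kn))}$. Under the exponential time hypothesis it is not solvable in time $n^{o(\log n/\log\log n)}$, even for $k=O(\log n)$.*

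*(iii) For minimum out-degree 2, and for undirected graphs, it is solvable in polynomial time.*

**Proof.** By (1), the vectors $x_v(h)$ and $y_v(h)$ have at most $2kn^2h$ nonzero entries of $O(h\log n)$ bits. Maintaining them together with the $k$-prefixes and $k$-suffixes computes $\Delta(0),\dots,\Delta(h)$ in time polynomial in $n$, $k$ and $h$. Theorem 1 then gives (iii) and the algorithm in (ii).

The sequence $R=P(Z)\Delta$ has period $\mathrm{lcm}(Q)$ from $T$ on. So $\Delta\ne0$ exactly when $\Delta(h)\ne0$ for some $h\le T+2n$, or $R(h)\ne0$ for some $T\le h<T+\mathrm{lcm}(Q)$. Given such an $h$ in binary, compute each seam term from the factorization in the proof of Lemma 1, reducing each factor's level modulo its period. Lemma 2 then yields $R(h)$ in polynomial time. The problem is therefore in NP.

For hardness, take a 3-CNF formula with $m$ variables and assign them the first $m$ primes. As in [14], an integer $i$ encodes the assignment that makes a variable true when its prime divides $i$. Every assignment occurs, and the truth value of a clause is a signal of period $m^{O(1)}$. Lemma 4, with one signal per clause and $k=r+2$, proves (i).

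By the sparsification lemma [7], the exponential time hypothesis excludes time $2^{o(m)}$ for formulas with $O(m)$ clauses. Split the clauses into $r=\lceil\sqrt{m\log m}\rceil$ groups of size $O(\sqrt{m/\log m})$. The conjunction of a group is a signal of period $2^{O(r)}$. Lemma 3 with $k=r$ and $p=1$ produces graphs without sinks on $n=2^{\Theta(r)}$ nodes, separated exactly when the formula is satisfiable. Since $n^{o(\log n/\log\log n)}=2^{o(r^2/\log r)}=2^{o(m)}$, this proves (ii). ∎

## 5 Conclusions

The depth needed by breadth-first KONG is governed by the number of cycles that can interact in a feature. For the spectrum kernel this number is $k$ in general, effectively logarithmic when there are no sinks, and two when every node branches or the graph is undirected. These are worst-case statements about exact feature maps, and they do not predict the best depth for a classification task.

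Several questions remain. We have not determined the constant in the exponent of $n^{\Theta(\log n)}$. For the cosine kernel we have no upper bound matching Theorem 3. It would also be useful to know what depth suffices when only differences large enough to survive sketching are counted.
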